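\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{tabularx}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathit{OPT}}

\title{Counting Without Charging:\\ A Short Proof that Ordinal Greedy is a\\
$(b+1)$-Approximation for ABC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents have hidden, symmetric, non-negative utilities for linking to one another,
and they report only rankings. Abramowitz and Anshelevich proved that the Ordinal
Greedy algorithm then gives a tight $(b+1)$-approximation for every ABC System: a
maximum weight subgraph problem with an attachment constraint, a degree limit $b$,
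and a limit on component size. Their proof builds a worst-case instance with binary
weights and analyzes it with a fractional charging scheme that has four rules. We
prove the same theorem with one double count, applied to the edges above a weight
threshold. The lemma behind this count also gives their bound of $\max\{2,d+1\}$ for
systems with unrestricted component size and $d$-sparse solutions, now without Hall's
theorem, and their bound of $2$ for $b$-Matching. All proofs are self-contained.
\end{abstract}

\section{Introduction}

It is easier to name a favorite partner than to say how much the partnership is
worth. A planner who builds a network among agents may therefore know how each agent
ranks the others, but not the utilities behind the rankings. One natural response is
to keep adding a permitted link that is a best remaining option for both of its
endpoints. This is the \emph{Ordinal Greedy} algorithm. It is harder to analyze than
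the usual greedy algorithm, because it may take a worthless link in one part of the
network and thereby rule out a valuable link elsewhere.

\paragraph{ABC Systems}
Abramowitz and Anshelevich \cite{AA} found a broad class of constraints under which
this damage is limited. In an \emph{ABC System}, the network must belong to a family
$\mathcal{A}$ that is closed under deleting edges and under joining two components
by an edge. In addition, its degrees must be at most $b$, and its components must
have at most $c$ nodes. Matchings, spanning trees, tours, planar subgraphs and
coalitions of bounded size all fit this description. The main theorem of \cite{AA}
says that, for arbitrary symmetric non-negative weights, Ordinal Greedy is within a
factor $b+1$ of optimal on every ABC System, and that this factor is tight.

\subsection{Our Contributions}

We give a simpler proof of this theorem in its full generality
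(Theorem~\ref{thm:ABC}). Fix a threshold, keep only the edges above it, and mark one
suitable root in each component of the remaining greedy edges. If $k$ nodes are
unmarked, then at least $k$ greedy edges remain. Among the remaining optimal edges,
at most $bk$ touch an unmarked node, and a double count shows that at most $k$ join
two roots. Integrating over the threshold finishes the proof. The entire upper bound
is contained in Sections~\ref{sub:properties} and~\ref{sec:ABC}.

The same roots give short proofs of the other two approximation theorems of
\cite{AA}. The factor is $\max\{2,d+1\}$ when component size is unrestricted and all
feasible solutions are $d$-sparse (Theorem~\ref{thm:AB}), and it is $2$ when the
degree limit is the only constraint (Theorem~\ref{thm:matching}). The guarantees
themselves are not new. Table~\ref{table} shows what changes in their proofs.

\begin{table}[t]
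\small
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
Step & Proof in \cite{AA} & This paper \\
\hline\hline
General weights &
Raise the weights, find a good prefix by induction, and build a binary instance,
checking consistency with the rankings after each change &
Identity~\eqref{eq:layers}, applied to the given run \\
\hline
ABC Systems &
Four charging rules, with fractional shares that depend on component sizes during the
run; two kinds of components; two types of edges &
Inequality~\eqref{eq:pair}, summed over the edges that join two roots \\
\hline
AB Systems &
Assign optimal edges to nodes by Hall's theorem, repair the assignment, and route
charges along trees &
Compare an edge count with a degree sum \\
\hline
\end{tabularx}
\caption{The steps of the original analysis and their replacements.}
\label{table}
\end{table}

\subsection{Related Work}

Measuring an ordinal rule against hidden utilities goes back to Procaccia and
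Rosenschein \cite{PR}. For matching, the factor $2$ for locally heaviest edges is due
to Preis \cite{Preis}, and Anshelevich and Sekar \cite{AS} used such edges in the
ordinal setting. Recent papers on ordinal spanning trees \cite{GSS,HM} minimize cost
in a metric, which is a different problem from ours.

The closest work is \cite{AA}, which contains the only earlier proof of the $(b+1)$
bound that we know. We use none of its results, but we keep several of its ideas. Its
proof studies the components formed by greedy edges of weight $1$, singles out the
first node of a component to receive an edge of weight $0$, and allows $b$ optimal
edges for every other node. Our root is a variant of that distinguished node. The new
step is to set aside \emph{every} edge that touches a non-root, so that the defining
property of a root can be used at both ends of each edge that is left. The three
constraints then yield a single inequality, and it no longer matters which of them
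excluded the edge. Our lower bound examples are taken or adapted from \cite{AA}.

Decomposing weights by thresholds is standard. It underlies the analysis of the
full-information greedy algorithm by Jenkyns \cite{Jenkyns} and by Korte and Hausmann
\cite{KH}. There, the greedy edges above a threshold form a maximal feasible subset
of all edges above it. This fails for Ordinal Greedy, and Lemma~\ref{lem:root} takes
its place. The degree sum in Section~\ref{sec:AB} is close to the one that Thiery,
Traub and Widmer \cite[Lemma 2.1]{TTW} use for the full-information greedy algorithm
on degree-bounded forests.

\section{Model and Problem Statements}

Let $G=(\mathcal{N},\mathcal{E})$ be the complete undirected graph on $n$ nodes, with
hidden weights $w:\mathcal{E}\to\mathbb{R}_{\ge0}$. Each node $x$ reports a strict
ranking of the others, and $w(xy)\ge w(xz)$ whenever $x$ ranks $y$ above $z$. We
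regard an edge set $F$ as a graph on all of $\mathcal{N}$, so isolated nodes count as
components. We write $F+e$ for $F\cup\{e\}$ and $w(F)$ for the total weight of $F$.

An \emph{attachment set} is a nonempty family $\mathcal{A}$ of edge sets with two
properties.
\begin{description}
\item[Heredity:] Every subset of a member of $\mathcal{A}$ is in $\mathcal{A}$.
\item[Attachment:] If $F\in\mathcal{A}$ and $e$ joins two different components of
$F$, then $F+e\in\mathcal{A}$.
\end{description}
An \emph{ABC System} consists of an attachment set $\mathcal{A}$ and integers
$1\le b<c\le n$. An edge set is \emph{feasible} if it lies in $\mathcal{A}$, has
maximum degree at most $b$, and has no component with more than $c$ nodes. As in
\cite{AA}, requiring $b<c$ loses nothing, since the size limit already bounds all
degrees by $c-1$. Note that every single edge is feasible.

The goal is a feasible set of maximum weight, and $\OPT$ denotes one such set. An
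\emph{AB System} is an ABC System with $c=n$. If moreover $\mathcal{A}$ contains all
edge sets, the problem is \emph{$b$-Matching}.

\section{Algorithmic Framework}

\subsection{The Ordinal Greedy Algorithm}

The algorithm maintains a feasible solution $S$ and a shrinking set of
\emph{available} edges.

\begin{definition}[Undominated Edge]
An available edge is \emph{undominated} if no available edge that shares an endpoint
with it has larger weight.
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Ordinal Greedy.} Start with $S=\emptyset$ and all edges available. While some
edge is available, perform the following iteration.
\begin{enumerate}
\item \emph{Select} any undominated edge: add it to $S$ and make it unavailable.
\item \emph{Discard} every available edge $e$ for which $S+e$ is infeasible.
\end{enumerate}
Return $S$.
\end{minipage}}
\end{center}

Rankings suffice to find an undominated edge \cite{AS}. Start at a node with an
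available edge, and always leave the current node along its favorite available edge.
Weights never decrease on this walk, so they are constant once it begins to repeat.
Each edge of the repeating part is then a heaviest available edge at both of its
endpoints.

Our upper bounds hold for every choice of undominated edges. In each lower bound
example we list the edges that are selected first, and nodes break ties in their
rankings in favor of the earliest listed edge. Each listed edge is then, at its turn,
the favorite available edge of both endpoints.

\subsection{Properties of Ordinal Greedy}\label{sub:properties}

Fix a run of the algorithm, and from now on let $S$ be its output. For an edge set
$F$ and $t\ge0$, let $F_t=\{e\in F:w(e)>t\}$. An edge $e\in F$ lies in $F_t$ exactly
when $0\le t<w(e)$, so
\begin{equation}\label{eq:layers}
w(F)=\int_0^\infty |F_t|\,dt .
\end{equation}
To prove $w(\OPT)\le\alpha\,w(S)$, it is therefore enough to prove
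$|\OPT_t|\le\alpha|S_t|$ for every $t\ge0$. We fix $t$ and call an edge \emph{heavy}
if its weight exceeds $t$.

\begin{definition}[Clusters and Roots]
A \emph{cluster} is the node set of a component of $S_t$, possibly a single node. A
node is \emph{active} in an iteration if it has an available heavy edge at the start
of that iteration. The \emph{root} of a cluster is a node of the cluster that is
active in the fewest iterations, with ties broken arbitrarily.
\end{definition}

Let $k$ be the number of nodes that are not roots. Each cluster is connected in
$S_t$, so
\begin{equation}\label{eq:k}
k=\sum_{\text{clusters }P}(|P|-1)\le|S_t| .
\end{equation}

\begin{lemma}\label{lem:root}
Let $F\subseteq S$ be the solution at the end of some iteration.
\begin{enumerate}
\item[(a)] If a node $v$ is active in that iteration, then every edge of $F$ at $v$
is heavy.
\item[(b)] If the root of a cluster $P$ is active in that iteration, then no edge of
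$F$ leaves $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set of available edges only shrinks, so each node is active in an initial segment
of the iterations. An undominated edge at an active node is heavy, which gives (a).
If the root of $P$ is active, then by its choice so is every node of $P$. By (a),
each edge of $F$ that touches $P$ belongs to $S_t$, and hence lies inside $P$.
\end{proof}

\section{Ordinal Approximation for ABC Systems}\label{sec:ABC}

The idea is that no constraint can forbid joining two components that have at most
$b+1$ nodes in total. Hence a heavy edge between two roots forces their clusters to
be large.

\begin{theorem}[{\cite[Theorem 3]{AA}}]\label{thm:ABC}
For every ABC System and all non-negative weights, every output $S$ of Ordinal Greedy
satisfies $w(\OPT)\le(b+1)\,w(S)$. For each $b\ge1$, there is an instance and a run
with ratio exactly $b+1$.
\end{theorem}

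\begin{proof}
Degrees in $\OPT$ are at most $b$, so at most $bk$ edges of $\OPT_t$ touch a
non-root. Let $M$ be the set of the other edges of $\OPT_t$.

Take $e\in M$. It joins the roots of two distinct clusters $P$ and $Q$. Since $e$ is
heavy, it is not in $S$, so it was discarded in some iteration. Let $F$ be the
solution at the end of that iteration. Both roots are active in that iteration
because of $e$, so by Lemma~\ref{lem:root} no edge of $F$ leaves $P$ or $Q$. Thus $e$
merges two different components of $F$ into one component contained in $P\cup Q$. In
particular, $F+e\in\mathcal{A}$. If $|P|+|Q|\le b+1$, the merged component would have
at most $b+1\le c$ nodes, and hence maximum degree at most $b$. Then $F+e$ would be
feasible, although $e$ was discarded. Therefore
\begin{equation}\label{eq:pair}
b\le(|P|-1)+(|Q|-1).
\end{equation}
Sum \eqref{eq:pair} over all $e\in M$. Each root meets at most $b$ edges of $M$, so
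$b|M|\le b\sum_P(|P|-1)=bk$. By \eqref{eq:k},
\[
|\OPT_t|\le bk+|M|\le(b+1)k\le(b+1)|S_t| ,
\]
and \eqref{eq:layers} gives the upper bound. Example~\ref{ex:ABC} attains it.
\end{proof}

\begin{example}\label{ex:ABC}
Let $c=b+1$ and let $\mathcal{A}$ contain all edge sets. Take a path on $b+1$ nodes,
called hubs, and join each hub to $b$ leaves of its own. Give these edges weight $1$
and all other edges weight $0$. Ordinal Greedy may select the edges of the path
first. The hubs then fill a component, so no leaf can join them, and $w(S)=b$. The
$b+1$ stars centered at the hubs form a feasible set of weight $b(b+1)$.
\end{example}

\section{AB Systems and Special Cases}\label{sec:AB}

Without the limit on component size, the factor is governed by the density of the
feasible sets.

\begin{definition}[Sparsity]
For real $d>0$, an edge set is \emph{$d$-sparse} if every node set $U$ spans at most
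$d|U|$ of its edges.
\end{definition}

\begin{theorem}[{\cite[Theorem 4]{AA}}]\label{thm:AB}
If $c=n$ and every feasible set is $d$-sparse, then every output $S$ of Ordinal
Greedy satisfies $w(\OPT)\le\max\{2,d+1\}\,w(S)$. Over all such systems, this factor
is tight for $d=1/2$ and for each integer $d\ge1$.
\end{theorem}

\begin{proof}
Let $Z$ be the set of nodes of degree $b$ in $S_t$, and call a cluster \emph{free} if
it contains no node of $Z$. Let $R$ be the set of roots of free clusters, and put
\[
U=\mathcal{N}\setminus(Z\cup R),\qquad \ell=\sum_{P\text{ free}}(|P|-1).
\]

We claim that a heavy edge $rv$ with $r\in R$ and $v\notin Z$ lies inside the cluster
of $r$. Otherwise $rv\notin S$, so it was discarded in some iteration, in which $r$
and $v$ are both active. Let $F$ be the solution at the end of that iteration. By
Lemma~\ref{lem:root}(b), $rv$ joins two different components of $F$. By
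Lemma~\ref{lem:root}(a), both $r$ and $v$ have degree less than $b$ in $F$, since
neither is in $Z$. As $c=n$, the set $F+rv$ is feasible, a contradiction.

At most $b|Z|$ edges of $\OPT_t$ touch $Z$. By the claim, at most $\ell$ of the
others touch $R$. The rest lie inside $U$. Hence
\[
|\OPT_t|\le b|Z|+\ell+d|U| .
\]
Now add up the degrees in $S_t$. A free cluster $P$ contributes at least
$2(|P|-1)=(|P|-1)+|P\cap U|$. Any other cluster $P$ has no isolated node, so it
contributes at least $b|P\cap Z|+|P\cap U|$. Hence
\[
2|S_t|\ge b|Z|+\ell+|U| .
\]
Finally, $U$ omits a node of every cluster, so $|U|\le k\le|S_t|$. Together these
inequalities give
\[
|\OPT_t|\le2|S_t|+(d-1)|U|\le\max\{2,d+1\}\,|S_t| ,
\]
and \eqref{eq:layers} gives the upper bound. Example~\ref{ex:AB} shows tightness for
integer $d$. Matchings are $1/2$-sparse, so Theorem~\ref{thm:matching} with $b=1$
shows tightness for $d=1/2$.
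\end{proof}

\begin{example}\label{ex:AB}
Take integers $m>d\ge1$ and nodes $u_1,\dots,u_m,v_1,\dots,v_m$, with $b=n-1$ and
$c=n$. Let $\mathcal{A}$ consist of the unions of $d$ forests in which no edge
$u_iv_i$ lies on a cycle. These sets are $d$-sparse. They form an attachment set,
because neither deleting edges nor joining two components creates a cycle. Give
weight $1$ to all edges $u_iv_i$ and $u_iu_j$, and weight $0$ to the rest.

Ordinal Greedy may first select all edges $u_iv_i$. Every available edge at a node
$v_i$ then has weight $0$, so it may continue with the path $v_1v_2\cdots v_m$. Now
each edge $u_iu_j$ would close a forbidden cycle, so $w(S)=m$. On the other hand, the
$d$ stars $\{u_iu_j:j>i\}$, for $i=1,\dots,d$, together with the pendant edges
$u_1v_1,\dots,u_mv_m$, form a feasible set of weight $(d+1)m-\binom{d+1}{2}$. The
ratio tends to $d+1$ as $m\to\infty$.
\end{example}

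\subsection{Trees, Tours, and Planar Subgraphs}

\begin{corollary}[\cite{AA}]
For non-negative weights, Ordinal Greedy is a $2$-approximation for Maximum Spanning
Tree and for Maximum Traveling Salesperson ($n\ge3$), and a $4$-approximation for Max
Weight Planar Subgraph.
\end{corollary}

\begin{proof}
Let $c=n$. For trees and planar subgraphs, take $b=n-1$ and let $\mathcal{A}$ be the
forests or the planar edge sets. For tours, take $b=2$ and let $\mathcal{A}$ be the
edge sets with no cycle shorter than $n$. Feasible sets are $1$-sparse for trees and
tours, and $3$-sparse in the planar case, so Theorem~\ref{thm:AB} applies. By
heredity the output is a maximal feasible set, so it is a spanning tree or a tour
when one is required.
\end{proof}

\section{$b$-Matching}

When only degrees are constrained, part (a) of Lemma~\ref{lem:root} is enough. The
count below is the one in \cite{AA}, applied at a threshold.

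\begin{theorem}[{\cite[Theorem 5]{AA}}]\label{thm:matching}
For $b$-Matching, every output $S$ of Ordinal Greedy satisfies $w(\OPT)\le2\,w(S)$.
This factor is tight for each $b\ge1$.
\end{theorem}

\begin{proof}
When a heavy edge is discarded, one of its endpoints has degree $b$ in the current
solution, and hence in $S_t$ by Lemma~\ref{lem:root}(a). Assign each edge of
$\OPT_t\setminus S_t$ to such an endpoint, and each edge of $\OPT_t\cap S_t$ to
either endpoint. A node of degree $b$ in $S_t$ receives at most $b$ edges, and any
other node receives only edges of $S_t$. So no node receives more edges than its
degree in $S_t$. Thus $|\OPT_t|\le2|S_t|$, and \eqref{eq:layers} applies.

For tightness, change Example~\ref{ex:ABC} by setting $c=n$ and giving weight $1$ to
every edge between hubs. Ordinal Greedy may select these $b(b+1)/2$ edges first.
Every hub then has degree $b$, so $w(S)=b(b+1)/2$, while the stars weigh $b(b+1)$.
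\end{proof}

\section{Conclusion and Further Directions}

All three guarantees come from a simple fact about timing: a node receives only heavy
edges for as long as it has a heavy edge available. A cluster therefore stays cut off
from the rest of the solution until its root stops being active. After that
observation, the bound $b+1$ needs only that $\OPT$ has maximum degree at most $b$,
and that two components with at most $b+1$ nodes in total may always be joined.
Abramowitz and Anshelevich also ask how well arbitrary pairwise stable solutions
approximate the optimum. Our roots are defined by the order of a run, so an
application to that question would need a different way of choosing them.

\end{document}
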